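\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\cK{{\mathcal{K}}}
\def\cV{{\mathcal{V}}}
\def\cD{{\mathcal{D}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\law}{law}

\begin{document}

\title[The storage capacity of SMGD]{The storage capacity of stochastic Markov gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic Markov gradient descent (SMGD) trains a neural network while keeping only $q$ bits per weight. We determine how much such training can store. Up to logarithmic factors, a neuron with $d$ Gaussian inputs, trained for polynomially many steps with mini-batches of size $b$, can store $\min\{d,2^q\sqrt{bd}\}$ label bits and no more. The upper bound holds for every loss function, activation, step size schedule and order of the examples, provided that update probabilities are at most $1/2$. Thus about $\frac12\log_2(d/b)$ bits per weight are necessary and sufficient to use the capacity of the neuron. The proof rests on a general information inequality for stochastic rounding under arbitrary feedback, which also gives generalization bounds for deep networks.
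\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A neural network is trained by adjusting its weights until its outputs on given inputs $x_1,\dots,x_m\in\R^d$ agree with given labels. A trained network can often be stored with very few bits per weight. The usual way to obtain such a network, however, keeps a high-precision copy of every weight until training ends \cite{BC}. It is natural to ask how much of this precision is needed.

Ashbrock and Powell \cite{AP} proposed to discard the copy. Their algorithm, stochastic Markov gradient descent (SMGD), moves each weight to a neighboring grid point with a probability proportional to a stochastic partial derivative. It is a form of gradient descent with stochastic rounding \cite{Gupta}. They proved one-step estimates for smooth and for strongly convex costs. Their experiments show two effects that these estimates do not quantify. With the total memory fixed and one example per step, three to six bits per weight worked well, while one or two bits did not. Larger mini-batches improved the training error, up to a point.

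We show that precision and batch size are tied together by a capacity law. Suppose that each weight has $K=2^q$ levels, each neuron has $d$ inputs, and each step uses $b$ examples. Up to logarithmic factors, the number of random label bits that SMGD can store per neuron in polynomial time is
\begin{equation}\label{eq:law}
\min\big\{d,\ K\sqrt{bd}\big\}.
\end{equation}
For example, online one-bit training can use only about $\sqrt d$ of the $d$ bits in a neuron. Further epochs, a smaller learning rate or a better loss function do not change this. The upper bound holds even if the examples and error signals are chosen by an observer who sees all of the data and weights and has unlimited memory and computing power. The limitation comes from the update rule, since other efficient algorithms store a number of labels proportional to $d$ in a single binary neuron \cite{KR,ALS}.

Several lines of earlier work are related. Li et al.\ \cite{Li} studied the error floor of stochastic rounding and showed that small learning rates do not concentrate the iterates at minimizers. For recent scaling laws and alternatives to high-precision copies, see \cite{WM,ECO,Bonin}. Closest to \eqref{eq:law} is the theory of bounded synapses \cite{AF,FA,LG}. In particular, Lahiri and Ganguli \cite{LG} bound the lifetime of a memory by $O(K\sqrt d)$ for arbitrary $K$-state synapses. In that model the patterns are fresh and the update signals do not depend on the weights. For one-pass learning, Kinzel and Urbanczik \cite{KU} identified the scale $K\approx\sqrt d$ by methods of statistical physics, and the same scale appears in the simulations of \cite{BBBZ}. Memory lower bounds for streaming algorithms \cite{BGW,WWD} rely on a limited supply of samples. None of these results gives a rigorous bound for error-driven training over many epochs, where the algorithm sees its rounding errors and can try to correct them. Handling this feedback is the main difficulty here.

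Our main contributions are as follows.
\begin{itemize}
\item We bound the information that any adaptive sequence of dense, stochastically rounded updates can write into a set of weights, see Theorem \ref{thm:main}. The number of steps enters only through its logarithm.
\item We deduce the upper bound in \eqref{eq:law} for the input layer of an arbitrary network, and hence for two-layer networks, see Theorem \ref{thm:layer}.
\item We treat all layers of a deep network under sign-normalized updates, for any data distribution, see Theorem \ref{thm:deep}. A $d\times d$ layer holds at most about $K\sqrt b\,d^{3/2}$ bits of information about the data, which yields a generalization bound. By comparison, the bounds of \cite{PJL} for noisy iterative methods accumulate over the steps, and the time-uniform bounds of \cite{Harel} use a stationary law of Gibbs type.
\item We prove that SMGD attains \eqref{eq:law}, see Theorem \ref{thm:lower}.
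\end{itemize}

Section \ref{sec:background} recalls two facts about relative entropy. Section \ref{sec:smgd} defines the algorithm and our assumptions. Section \ref{sec:main} proves the information bound, Section \ref{sec:networks} applies it to neural networks, and Section \ref{sec:lower} shows that it is sharp.

\section{Background: relative entropy and memorization}\label{sec:background}

We write $\KL(P\|Q)$ for relative entropy and use natural logarithms. The letters $C,c$ denote positive absolute constants whose values may change.

If the law of the trained weights is always close to one fixed law, then the weights cannot fit random labels. The following form of this principle is due to Xu and Raginsky \cite{XR}.

\begin{lemma}\label{lem:XR}
Let $S$ be random data and let $W$ take values in a finite set. Suppose that $\KL(\law(W|S)\|Q)\le I$ almost surely, where $Q$ does not depend on $S$. Suppose that, for each fixed $w$, $\phi(S,w)$ is an average of $M$ independent centered variables, each confined to an interval of length one. Then $|\E\phi(S,W)|\le\sqrt{I/(2M)}$.
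\end{lemma}

\begin{proof}
The variational formula for relative entropy and Hoeffding's lemma give $\lambda\E\phi(S,W)\le I+\lambda^2/(8M)$ for every real $\lambda$. Optimize over $\lambda$.
\end{proof}

We shall choose a martingale after seeing the entire training run. The next standard lemma bounds the cost of such a choice. The number $|\omega|$ should be viewed as a description length.

\begin{lemma}\label{lem:select}
Let $\{Y_\omega\}$ be a finite family of random variables in $[-\infty,\infty)$, and let $|\omega|\ge0$ satisfy $\sum_\omega e^{-|\omega|}\E e^{Y_\omega}\le1$. Then $\E Y_{\hat\omega}\le\E|\hat\omega|$ for every random index $\hat\omega$.
\end{lemma}

\begin{proof}
We have $Y_{\hat\omega}-|\hat\omega|\le\log\sum_\omega e^{Y_\omega-|\omega|}$. Apply Jensen's inequality.
\end{proof}

\section{Stochastic Markov gradient descent}\label{sec:smgd}

Consider $N$ weights, each with $K\ge2$ equally spaced values. After rescaling, the values form the set $\cK=\{0,\dots,K-1\}$. Let $[w]$ be the point of $\cK$ nearest to the integer $w$, and put
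\[
L=\log(2NK).
\]
Fix an initial vector $w^0\in\cK^N$ and a number of steps $T$. A random initialization that is independent of the data is handled by conditioning on it.

A \emph{training rule} chooses, at each step $t=1,\dots,T$, an update vector $v^t\in\R^N$. The choice may be randomized and may depend in any way on the data and on the past. Conditionally independent Bernoulli variables $\Delta_i^t$ are then drawn, and
\begin{equation}\label{eq:update}
w_i^t=\big[w_i^{t-1}+\sgn(v_i^t)\Delta_i^t\big],\qquad \P[\Delta_i^t=1\mid\text{past},v^t]=|v_i^t|.
\end{equation}
We call the event $\Delta_i^t=1$ a \emph{jump}, even if it is undone by clipping. Early stopping is included by taking $v^t=0$. SMGD \cite{AP}, clipped to $K$ levels, is the rule $v^t=-G^t/\eta$, where $G^t$ is a gradient estimate and $\eta>0$ is a normalizer.

Partition the weights into fixed \emph{blocks}, for example neurons or layers. Block $B$ has $n_B$ weights and receives the updates $v_B^t$. We make three assumptions, each holding almost surely.

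\begin{itemize}
\item[(A1)] \emph{The rounding is random:} $\|v^t\|_\infty\le1/2$ for all $t$.

\item[(A2)] \emph{Updates have short descriptions:} $v_B^t$ always lies in a fixed finite set $\cV_B\subset[-\frac12,\frac12]^{B}$. We fix an integer $\Lambda_B\ge\log(2T|\cV_B|)$.

\item[(A3)] \emph{Updates are spread over the block:} let $a(v)$ be the average of the $\min\{\Lambda_B,n_B\}$ largest numbers $|v_i|$, $i\in B$. There is a fixed $\kappa_B\ge1$ such that, whenever $\bar a=\sum_{r>t}a(v_B^r)\ge1$,
\begin{equation}\label{eq:spread}
\#\Big\{i\in B:\sum_{r>t}|v_i^r|<\theta\bar a\Big\}\le\kappa_B(\theta n_B+\Lambda_B)\qquad\text{for all }\theta>0.
\end{equation}
\end{itemize}

Up to a factor of two, (A1) is the condition $\|G^t\|_\infty\le\eta$ of \cite{AP}. Assumption (A2) reflects the structure of backpropagation: the update of an input neuron is a combination of $b$ training inputs, and the update of a layer has rank at most $b$. Assumption (A3) holds with $\kappa_B=1$ if all entries of each $v_B^t$ have equal magnitude. Some assumption of this kind is necessary, because a rule that updates one weight at a time can write any vector. Section \ref{sec:networks} verifies (A2) and (A3) for neural networks.

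\section{Capacity estimates: an information bound}\label{sec:main}

Our first main theorem says that all training rules produce weights whose laws are close to a single reference law.

\begin{theorem}\label{thm:main}
There is a probability measure $Q$ on $\cK^N$, depending only on $K,T,w^0$, the blocks and the parameters $\cV_B,\Lambda_B,\kappa_B$, such that every training rule satisfying \emph{(A1)--(A3)}, on every data set, obeys
\begin{equation}\label{eq:main}
\KL\big(\law(w^T)\,\|\,Q\big)\le CL^6K\sum_B\sqrt{\kappa_B\,n_B\,\Lambda_B}.
\end{equation}
\end{theorem}

Here is the idea of the proof, ignoring logarithms and taking $\kappa_B=1$. Call the sum of a weight's jump probabilities its \emph{activity}. Without feedback, a weight forgets its value after activity $K^2$. We subsample the updates in this final period so that each sampled update has size at least $\sigma$. The sample has description length $\Lambda K^2/\sigma$, and it defines a rule without feedback. We compare the true run with this rule through a martingale. The first-order error vanishes on average, and the second-order error is $\sigma$ per weight. Balancing $n\sigma$ against $\Lambda K^2/\sigma$ gives $K\sqrt{n\Lambda}$.

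The subsampling is Maurey's empirical method \cite{Pisier}. Comparing with mixtures of product measures is in the spirit of \cite{CD,Eldan}.

\subsection{Estimates for a single weight}

For $|p|\le1/2$ and $f:\cK\to\R$, define
\[
P_pf(w)=(1-|p|)f(w)+|p|f([w+\sgn p]).
\]
For a fixed sequence $p_1,\dots,p_R$, let $X_r$ and $X'_r$ be the corresponding chains started at $w$ and $w+1$ and driven by the same jumps. Then $X'_r-X_r\in\{0,1\}$, and the chains merge as soon as either one is clipped. Write $\osc f=\max f-\min f$.

The first lemma is a discrete version of the gradient estimate of Hamilton \cite{Hamilton}.

\begin{lemma}\label{lem:gradient}
Let $h=P_{p_1}\cdots P_{p_R}g$, where $g>0$, and let $\tau=\sum_r|p_r|$. Then
\begin{equation}\label{eq:gradient}
\tau\left(\frac{h(w+1)-h(w)}{h(w+1)+h(w)}\right)^2\le4\log\frac{\max g}{\min g},
\end{equation}
and
\begin{equation}\label{eq:mixing}
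\osc h\le2^{-\lfloor\tau/(200K^2)\rfloor}\osc g.
\end{equation}
\end{lemma}

\begin{proof}
Put $h_r=P_{p_{r+1}}\cdots P_{p_R}g$ and $\Gamma(a,b)=(a-b)^2/(a+b)$. Also put $\Gamma_r(x)=\Gamma(h_r(x),h_r([x+\sgn p_r]))$. The function $\Gamma$ is convex and $(h_r(X_r),h_r(X'_r))$ is a martingale. Hence, if $p_r\ne0$,
\[
\Gamma(h(w),h(w+1))\le\E\,\Gamma(h_r(X_r),h_r(X'_r))\le\E\big[\Gamma_r(X_{r-1})+\Gamma_r(X'_{r-1})\big].
\]
For the last step, note that if $X_r\ne X'_r$, then $\{X_r,X'_r\}=\{x,[x+\sgn p_r]\}$ with $x=X_{r-1}$ or $x=X'_{r-1}$.

Let $\varphi(s)=s\log s$. Since $\varphi''\ge1/(a+b)$ between $a$ and $b$, we have $P_{p_r}\varphi(h_r)-\varphi(h_{r-1})\ge|p_r|\Gamma_r/4$. Summing along the chain gives
\[
\frac14\sum_r|p_r|\,\E\Gamma_r(X_{r-1})\le\E\varphi(g(X_R))-\varphi(h(w))\le h(w)\log\frac{\max g}{\min g}.
\]
The same holds for $X'$, and \eqref{eq:gradient} follows.

If $1\le g\le2$, then \eqref{eq:gradient} gives $\osc h\le7K/\sqrt\tau$. By rescaling, activity $196K^2$ halves the oscillation of any function. Splitting the sequence into consecutive pieces proves \eqref{eq:mixing}.
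\end{proof}

For the remainder of this subsection, fix $\sigma\in[1/N,1/4]$ and $J=\lceil50L\rceil$. For $z\in\cK$, we replace the indicator of $z$ by
\begin{equation}\label{eq:g}
g_z(w)=\sigma^{|w-z|}+e^{-L}.
\end{equation}
Note that $g_z(z)\ge1$, $\osc g_z\le1$, $\log(\max g_z/\min g_z)\le2L$, and
\begin{equation}\label{eq:gsum}
\sum_zg_z(w)\le1+3\sigma+\frac1{2N}.
\end{equation}
The next lemma covers small activity, where \eqref{eq:gradient} gives no information.

\begin{lemma}\label{lem:short}
Let $h=P_{p_1}\cdots P_{p_R}g_z$ with $\tau=\sum_r|p_r|\le32L$, and put $j=z-w-1$. If $0\le j<J$, let $\tau^{(j)}$ be the sum of the positive $p_r$ after the $j$ largest have been removed, and put
\[
\beta=\min\big\{1/\sigma,\ (j+1)/\tau^{(j)}\big\}.
\]
Otherwise put $\beta=0$. Then $h(w+1)/h(w)\le2+2\tau+\beta$.
\end{lemma}

\begin{proof}
The ratio is at most $1/\sigma$, because $g_z(x+1)\le g_z(x)/\sigma$. If $j\ge J$ and $N_+$ is the number of upward jumps, then
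\[
h(w+1)\le e^{-L}+\E2^{N_+-j}\le e^{-L}+e^\tau2^{-J}\le2e^{-L}\le2h(w).
\]

Now let $j<J$. Outcomes with $g_z(X'_R)\le g_z(X_R)$ contribute at most $h(w)$ to $h(w+1)=\E g_z(X'_R)$. In every other outcome, neither chain is clipped and $X'_R\le z$. We alter one jump so that the chain started at $w$ ends at $X'_R$.

If there is a downward jump, delete the first one, say at time $r$. The original outcome is at most $2|p_r|$ times as likely as the altered one. Summing over $r$, these outcomes contribute at most $2\tau h(w)$.

If there is no downward jump, then $j\ge0$ and there are at most $j$ upward jumps. Insert a jump at an unused time $r$ with $p_r>0$. This multiplies the probability by at least $p_r$. The available values $p_r$ sum to at least $\tau^{(j)}$, and each altered outcome arises in at most $j+1$ ways. These outcomes therefore contribute at most $(j+1)h(w)/\tau^{(j)}$.
\end{proof}

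We now combine these estimates along an arbitrary path. The following setting is deterministic. Let
\[
w^t=[w^{t-1}+\sgn(v_t)\Delta_t],\qquad t_0<t\le T,
\]
where $|v_t|\le1/2$, $\Delta_t\in\{0,1\}$, and $\Delta_t=0$ if $v_t=0$. Some times are declared \emph{small}. At a small time, $p_t$ is a nonnegative multiple of $v_t$ and $|v_t|,|p_t|\le\sigma$. At all other times, $p_t=v_t$. With $z=w^T$, define
\begin{equation}\label{eq:A}
h_t=P_{p_{t+1}}\cdots P_{p_T}g_z,\qquad A_t=\frac{h_t([w^{t-1}+\sgn v_t])}{h_t(w^{t-1})}-1.
\end{equation}
Let $u_t$ be the largest $u\in[\sigma,1]$ for which
\begin{equation}\label{eq:u}
\sum_{r>t:\ p_rv_t>0}\min\{|p_r|,u\}\ge2Ju,
\end{equation}
and let $u_t=\sigma$ if there is no such $u$. Thus $u_t$ measures the activity that remains in the direction of $v_t$. Finally, put
\begin{equation}\label{eq:c}
c_t=\frac{\sigma\,\mathbf 1\{u_t<1\}}{\max\{u_t,|v_t|\}}\in[0,1].
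\end{equation}

\begin{lemma}\label{lem:path}
In this setting,
\begin{align}
\sum_{t:\ u_t<1}\min\{1,|p_t|/u_t\}&\le CL^2,\label{eq:path1}\\
\sum_{t\text{ small}}p_t^2A_t^2&\le CL^3\Big(\sigma+\sum_tc_t\Delta_t\Big).\label{eq:path2}
\end{align}
\end{lemma}

\begin{proof}
By reflection, it suffices to sum over times with $v_t>0$. Along these times $u_t$ is nonincreasing.

Fix $u\in\{2^{-1},2^{-2},\dots\}$ and consider the times with $u\le u_t<2u$. At the earliest of them, \eqref{eq:u} fails for $2u$. Hence the sum of $\min\{p_t,2u\}$ over these times is at most $(4J+2)u$, and they contribute at most $4J+2$ to \eqref{eq:path1}. Only $CL$ values of $u$ occur. This proves \eqref{eq:path1}.

For \eqref{eq:path2}, we use $p_t^2\le\sigma p_t$ and estimate $\sum p_tA_t^2$ over the small times. Put $\tau_t=\sum_{r>t}|p_r|$ and
\begin{equation}\label{eq:H}
H=1200K^2L.
\end{equation}
If $\tau_t>H$, then \eqref{eq:mixing} gives $|A_t|\le e^L2^{-\lfloor\tau_t/(200K^2)\rfloor}$. These times contribute at most $CK^2e^{2L}4^{-6L}\le C$. If $32L\le\tau_t\le H$, then \eqref{eq:gradient} gives $A_t^2\le128L/\tau_t$. These times contribute at most $CL\log(H+1)\le CL^2$.

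It remains to treat small times with $\tau_t<32L$. Let $U$ be the minimum of $\max\{u_r,v_r\}$ over the upward jumps of the path, with $U=1$ if there are none. Then
\begin{equation}\label{eq:U}
\sigma/U\le\sigma+\sum_rc_r\Delta_r.
\end{equation}
If $w^{t-1}=K-1$, then $A_t=0$. Otherwise Lemma \ref{lem:short} gives $|A_t|\le CL+\beta_t$, where $j=z-w^{t-1}-1$. We claim that
\[
\beta_t\le1/u_t\qquad\text{and}\qquad\beta_t\le J/U.
\]
We may assume $0\le j<J$. The first bound is clear if $u_t=\sigma$. If $u_t>\sigma$, then \eqref{eq:u} gives $\tau^{(j)}\ge Ju_t$, which proves it.

For the second bound, the path makes at least $j+1$ upward jumps at times $r\ge t$. If one of them has $u_r\ge U$, then $u_t\ge U$ and the first bound applies. Otherwise all of them have $v_r\ge U>\sigma$. Their times are not small, so $r>t$ and $p_r=v_r$. Thus $\tau^{(j)}\ge U$, proving the claim.

The remaining times have $\sum p_t\le32L+1$. By the claim and \eqref{eq:path1}, they contribute at most
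\[
CL^3+\frac{2J}U\sum\frac{p_t}{u_t}\le\frac{CL^3}U.
\]
Together with \eqref{eq:U}, this proves \eqref{eq:path2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

When discussing one block, we omit the subscript $B$ and write $D=K\sqrt{\kappa n\Lambda}$. Call the block \emph{trivial} if $D>n/4$. All weights in a trivial block will be discarded, at a cost of $n\log K\le4LD$. For every other block, put
\[
\sigma_\nu=2^\nu K\sqrt{\Lambda/(\kappa n)},\qquad0\le\nu\le\nu_*,
\]
where $\nu_*$ is the largest integer with $\sigma_{\nu_*}\le1/4$. Then $\sigma_0\ge1/n$, $\nu_*\le CL$, and
\begin{equation}\label{eq:scales}
\kappa n\sigma_0=D,\qquad2^\nu\Lambda\le\Lambda/\sigma_0\le D,\qquad\kappa\Lambda\le D.
\end{equation}
Call an entry $v_i$ of an update \emph{exceptional} if $|v_i|>a(v)$. The exceptional entries have total magnitude at most $\Lambda a(v)$. Let $\bar v$ be $v$ with these entries set to zero, and put $\pi_\nu(v)=\min\{1,a(v)/\sigma_\nu\}$.

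\medskip
\noindent{\em Step 1. Descriptions and the reference law.}
A \emph{description} $\omega$ specifies the following for each nontrivial block:
\begin{itemize}
\item for each $\nu$, a time $t_\nu\in\{0,\dots,T-1\}$;
\item for each $\nu$, a \emph{pilot list} and a \emph{main list}, each consisting of pairs $(t,v)$ with distinct times $t_\nu<t\le T$ and $0\ne v\in\cV$;
\item a set $\cD$ of weights.
\end{itemize}
To define $|\omega|$, charge $\Lambda$ for each time $t_\nu$, each list and each pair. Charge $L$ for the set $\cD$ and for each of its members. Since $e^\Lambda\ge2T|\cV|$ and $e^L\ge2N$, we have $\sum_\omega e^{-|\omega|}\le1$.

A list with index $\nu$ defines the update $\bar v/\pi_\nu(v)$ at each listed pair $(t,v)$, and the zero update at all other times. The \emph{level} of a weight is the least $\nu$ such that either $t_\nu=0$ or the pilot list gives that weight activity at least $2H$, with $H$ as in \eqref{eq:H}. A weight is \emph{retained} if it has a level and is not in $\cD$. Otherwise it is \emph{discarded}.

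For a retained weight $i$ of level $\nu$, write $\sigma(i)=\sigma_\nu$ and $t(i)=t_\nu$. Let $p_i^t$ be the $i$th entry of the update at time $t$ defined by the main list with index $\nu$. Using \eqref{eq:g} with $\sigma=\sigma(i)$, define
\[
h_i^t(\cdot,z)=P_{p_i^{t+1}}\cdots P_{p_i^T}g_z\qquad\text{for }t(i)\le t\le T.
\]
For $t<t(i)$, let $h_i^t(\cdot,z)$ be the constant $\max_wh_i^{t(i)}(w,z)$. For discarded weights, let $h_i^t\equiv1$. Put
\[
Z(\omega)=\prod_i\sum_{z\in\cK}h_i^0(w_i^0,z),\qquad
Q_0(z)=\sum_\omega\frac{e^{-|\omega|}}{Z(\omega)}\prod_ih_i^0(w_i^0,z_i)\quad(z\in\cK^N).
\]
Then $Q_0$ is positive and has total mass at most one. Let $Q\ge Q_0$ be its normalization. It depends on neither the rule nor the data.

\medskip
\noindent{\em Step 2. Comparison with the true run.}
Fix a rule and a data set, and let $\rho$ be the law of $w^T$. For fixed $\omega$ and $z\in\cK^N$, define
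\[
E(\omega,z)=\sum_{i\text{ retained}}\ \sum_{t>t(i)}\log\frac{P_{\bar v_i^t}h_i^t(w_i^{t-1},z_i)}{P_{p_i^t}h_i^t(w_i^{t-1},z_i)},
\]
where the operators act on the first variable. Let $\chi(\omega)$ be the indicator that no retained weight $i$ jumps at an exceptional entry after time $t(i)$. Let $E_t$ and $\chi_t$ be the same quantities computed up to time $t$. We claim that
\[
\chi_t\,e^{-E_t}\prod_ih_i^t(w_i^t,z_i)
\]
is a supermartingale.

Indeed, given the past and $v^t$, the coordinates move independently and $E_t$ is known. For $t\le t(i)$, the factor of weight $i$ cannot increase. For $t>t(i)$, its conditional mean, including its part of $\chi_t$, is at most the numerator of the corresponding term of $E$. The denominator of that term is $h_i^{t-1}(w_i^{t-1},z_i)$. This proves the claim.

Since $g_z(z)\ge1$, it follows that
\[
\E\big[\mathbf 1\{w^T=z\}\chi(\omega)e^{-E(\omega,z)}\big]\le\prod_ih_i^0(w_i^0,z_i).
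\]
Therefore Lemma \ref{lem:select} applies to
\[
Y_\omega=\log\frac{\rho(w^T)}{Q(w^T)}+\log\chi(\omega)-E(\omega,w^T)-\log Z(\omega).
\]
For any random description $\hat\omega$ with $\chi(\hat\omega)=1$, we obtain
\begin{equation}\label{eq:three}
\KL(\rho\|Q)\le\E|\hat\omega|+\E\log Z(\hat\omega)+\E E(\hat\omega,w^T).
\end{equation}
The description may depend on the whole run.

We shall also use the following consequence of $1+p(e^s-1)\le e^{2sp}$ for $s,p\in[0,1]$. If the coefficients $s_i^t\in[0,1]$ are determined by $v^t$ and the past, then
\begin{equation}\label{eq:jumps}
\E\exp\sum_{t,i}s_i^t\big(\Delta_i^t-2|v_i^t|\big)\le1.
\end{equation}

\medskip
\noindent{\em Step 3. The choice of description and its length.}
Given the run, let $t_\nu$ be the largest $t$ with $\sum_{r>t}a(v^r)\ge2^\nu H$, or zero if there is none. In either case this sum, taken at $t_\nu$, is less than $2^\nu H+1$. For $t>t_\nu$, put $(t,v^t)$ in each of the two lists with index $\nu$ with probability $\pi_\nu(v^t)$. All of these choices are independent. Let $\cD$ consist of the weights that jump at an exceptional entry after time $t_{\nu_*}$. This defines $\hat\omega$, and $\chi(\hat\omega)=1$.

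Each list has expected size at most $(2^\nu H+1)/\sigma_\nu\le2H/\sigma_0$. Since $\Lambda H/\sigma_0=1200LD$, the times and lists of a block have expected length at most $CL^2D$.

To bound $|\cD|$, use \eqref{eq:jumps} with $s_i^t$ equal to the indicator of an exceptional entry in the block after a fixed time. Apply Lemma \ref{lem:select} to the $T$ choices of that time. This gives
\[
\E|\cD|\le2\Lambda(2^{\nu_*}H+1)+\log T\le CLD.
\]
Consequently,
\begin{equation}\label{eq:length}
\E|\hat\omega|\le CL^2\sum_BD_B.
\end{equation}

\medskip
\noindent{\em Step 4. The normalization.}
Put $\tau_{i,\nu}=\sum_{t>t_\nu}|\bar v_i^t|$. Given the run, the activity of weight $i$ in a list with index $\nu$ is a sum of independent variables in $[0,1/2]$ with mean $\tau_{i,\nu}$. By Chernoff's inequality, outside an event of probability $CNLe^{-H/4}$, the following holds for all $i$, all $\nu$ and both lists. The sampled activity is less than $2H$ if $\tau_{i,\nu}\le H$, and is at least $\tau_{i,\nu}/2$ if $\tau_{i,\nu}>H$. Since always $\log Z\le N\log(2K)$ and $\sum_i\sigma(i)\le N$, the excluded event contributes at most $C$ to the expectations below.

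Off this event, suppose that weight $i$ has no level at most $\nu$. Then $t_\nu>0$ and $\tau_{i,\nu}<4H$. So either its total activity after $t_\nu$ is less than $8H$, or its exceptional activity exceeds $4H$. By \eqref{eq:spread} and \eqref{eq:scales}, the number of such weights is at most
\[
\kappa\big(8\cdot2^{-\nu}n+\Lambda\big)+\frac{\Lambda(2^\nu H+1)}{4H}\le\frac{CD}{\sigma_\nu}.
\]
As $\sigma_{\nu_*}>1/8$, at most $CD$ weights of the block have no level. Summing over levels also gives
\begin{equation}\label{eq:sigmas}
\E\sum_{i\text{ retained}}\sigma(i)\le CL\sum_BD_B.
\end{equation}

If a retained weight has $t(i)>0$, then its pilot activity is at least $2H$, so its main activity is at least $H/2$. By \eqref{eq:mixing}, $\osc h_i^{t(i)}(\cdot,z)\le e^{-L}$. In view of \eqref{eq:gsum}, its factor in $Z$ is at most $1+3\sigma(i)+1/N$. The same bound holds if $t(i)=0$. Each discarded weight contributes a factor $K$. Hence
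\begin{equation}\label{eq:Z}
\E\log Z(\hat\omega)\le CL^2\sum_BD_B.
\end{equation}

\medskip
\noindent{\em Step 5. The comparison error.}
Condition on the run and on the pilot lists. This fixes the retained weights and their levels. For a retained weight $i$, declare a time $t>t(i)$ small if $a(v^t)<\sigma(i)$. We are then in the setting of Lemma \ref{lem:path}, with $v_t=\bar v_i^t$ and $p_t=p_i^t$. Denote the quantities \eqref{eq:A}--\eqref{eq:c} by $A_i^t$, $u_i^t$ and $c_i^t$.

The numbers $A_i^t$ and $u_i^t$ depend on the main list only through times later than $t$. They are therefore independent of $|p_i^t|$, whose mean is $|\bar v_i^t|$.

The term of $E(\hat\omega,w^T)$ with index $(i,t)$ vanishes unless $t$ is small. Since $A_i^t\ge-1$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, this term satisfies
\[
\log(1+|\bar v_i^t|A_i^t)-\log(1+|p_i^t|A_i^t)\le\big(|\bar v_i^t|-|p_i^t|\big)A_i^t+(p_i^tA_i^t)^2.
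\]
The first summand on the right has mean zero. By \eqref{eq:path2},
\begin{equation}\label{eq:E}
\E E(\hat\omega,w^T)\le CL^3\,\E\Big[\sum_i\sigma(i)+\sum_{i,t}c_i^t\Delta_i^t\Big],
\end{equation}
where the sums are over retained $i$ and $t>t(i)$. Retained weights do not jump at these times when $\bar v_i^t=0$, so we may set $c_i^t=0$ in that case.

For a \emph{fixed} description, $c_i^t\in[0,1]$ is a function of $v^t$. Thus \eqref{eq:jumps} and Lemma \ref{lem:select} give
\[
\E\sum_{i,t}c_i^t\Delta_i^t\le2\,\E\sum_{i,t}c_i^t|\bar v_i^t|+\E|\hat\omega|.
\]
If $t$ is not small, then $c_i^t|\bar v_i^t|$ equals $\sigma(i)\mathbf 1\{u_i^t<1\}\min\{1,|p_i^t|/u_i^t\}$. If $t$ is small, the two expressions have the same conditional mean, by the independence above and because $|\bar v_i^t|,|p_i^t|\le u_i^t$. Now \eqref{eq:path1} and \eqref{eq:sigmas} show that
\[
\E\sum_{i,t}c_i^t|\bar v_i^t|\le CL^3\sum_BD_B.
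\]
It follows that \eqref{eq:E} is at most $CL^6\sum_BD_B$. Inserting this bound, \eqref{eq:length} and \eqref{eq:Z} into \eqref{eq:three} completes the proof.\qed

\section{Capacity estimates: neural networks}\label{sec:networks}

We first note that real-valued updates cause no difficulty. The increment in \eqref{eq:update}, before clipping, has the law of $\lfloor v_i^t+U\rfloor$ with $U$ uniform on $[0,1]$. Suppose that a rule is modified by moving each update by at most $\zeta$ in the maximum norm. Using the same uniform variables for both runs,
\begin{equation}\label{eq:coupling}
\P[\text{the two runs differ}]\le NT\zeta.
\end{equation}
We may therefore take $\cV_B$ to be a $\zeta$-net of the possible updates.

\subsection{The input layer and mini-batches}

Consider a network whose first layer has $k$ neurons with $d$ inputs each, so that $N=kd$. By the chain rule, a mini-batch gradient with respect to one of these neurons is a linear combination of the inputs in the batch. This is true for any activation, loss or surrogate derivative. We say that a rule has \emph{batch size $b$} if every update of every neuron is a linear combination of at most $b$ training inputs. Any parameters outside the first layer may be trained by any method, and we let $s$ be the number of bits that they occupy.

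\begin{theorem}\label{thm:layer}
Suppose that the $m$ examples carry $M\ge m$ label bits in total, uniformly distributed and independent of each other and of the inputs. Assume either that
\begin{itemize}
\item[(i)] $b=1$ and the inputs are arbitrary vectors in $\{\pm1\}^d$, or that
\item[(ii)] $1\le b\le m$ and the inputs are independent standard Gaussian vectors.
\end{itemize}
In case \emph{(ii)}, exclude a set of inputs of probability at most $2/(md)$. Then, given the inputs, every rule with batch size $b$ that satisfies \emph{(A1)} has
\[
\E[\text{fraction of label bits predicted incorrectly}]\ge\frac12-\sqrt{\frac{I+s}{2M}}-\frac1M,
\]
where
\[
I=CL^7\,kK\sqrt{bd\,\log(2NTM)}.
\]
\end{theorem}

For a two-layer network with scalar output and finite-precision biases and output weights, $s=O(k)$. The theorem then bounds the capacity of the whole network. Case (ii) uses the following lemma.

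\begin{lemma}\label{lem:gauss}
Let the inputs be independent standard Gaussian vectors, and let $\Lambda$ be an integer with $10b\log(2md)\le\Lambda\le d$. With probability at least $1-2/(md)$, every sequence of linear combinations of at most $b$ inputs satisfies \eqref{eq:spread} with $n_B=d$ and $\kappa_B=C\sqrt{\log(2d)}$.
\end{lemma}

\begin{proof}
For a fixed batch and a fixed unit coefficient vector, the combination $v$ is standard Gaussian. A union bound over signed sets of $\Lambda$ coordinates gives
\[
\P\big[a(v)>3\sqrt{\log(2d)}\big]\le e^{-\Lambda}.
\]
The number of coordinates with $|v_i|\le\theta$ is binomial with mean at most $\theta d$. It exceeds $2\theta d+\Lambda$ with probability at most $e^{-\Lambda}$.

Take a union bound over $\theta\in\{1/d,\dots,1\}$, over batches, and over an $(md)^{-2}$-net of unit coefficient vectors. There are at most $(2md)^{3b}$ pairs consisting of a batch and a net point, so the failure probability is at most $1/(md)$. Also, $\sum_\mu\|x_\mu\|_2^2\le(md)^2$ except with probability $1/(md)$. On this event, passing to the net changes each $v_i$ by at most $1/d$. By homogeneity, every combination of at most $b$ inputs then satisfies
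\[
\#\{i:|v_i|<\theta a(v)\}\le\kappa_0(\theta d+\Lambda)\qquad\text{for all }\theta>0,
\]
with $\kappa_0=C\sqrt{\log(2d)}$.

Let $F$ be the set counted in \eqref{eq:spread}. If $|F|\ge2\kappa_0(2\theta d+\Lambda)$, then at each step at least half of $F$ has $|v_i^r|\ge2\theta a(v^r)$. The total activity of $F$ is then at least $\theta\bar a|F|$, contrary to its definition. Thus \eqref{eq:spread} holds with $\kappa_B=4\kappa_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:layer}]
Take the neurons as blocks and put $\zeta=1/(NTM)$. For each batch, the possible updates form a maximum-norm ball of radius $1/2$ in a space of dimension at most $b$. The union of these balls contains a $\zeta$-net $\cV$ of size at most $(2m/\zeta)^b$, which depends only on the inputs.

After rounding updates to $\cV$, (A2) holds with $\Lambda=\lceil10b\log(2NTM)\rceil$. Assumption (A3) holds with $\kappa=1$ in case (i), and also whenever $\Lambda>d$. Otherwise it holds with $\kappa=C\sqrt L$ by Lemma \ref{lem:gauss}.

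Theorem \ref{thm:main} now gives a law $Q$, independent of the labels, for which the relative entropy is at most $I$. Taking the product of $Q$ with the uniform law on the other parameters adds at most $s$. For fixed parameters, the error fraction is an average of $M$ independent fair bits. Apply Lemma \ref{lem:XR} and then \eqref{eq:coupling}.
\end{proof}

\begin{example}
Consider the binary perceptron, with $k=b=1$, $K=2$ and random inputs in $\{\pm1\}^d$. Suppose that online SMGD reaches expected training error at most $1/4$ on $m\ge20$ random labels. Theorem \ref{thm:layer} gives
\[
\log(2dTm)\ge\frac{c\,m^2}{d\log^{14}(4d)}.
\]
Thus only $\sqrt d\,(\log d)^{O(1)}$ labels can be stored in polynomial time. Storing $m=\alpha d$ labels, for fixed $\alpha>0$, takes at least $\exp(d/(\log d)^{O(1)})$ steps. For small $\alpha$, the algorithms of \cite{KR,ALS} fit all of these labels in polynomial time.
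\end{example}

\subsection{Deep networks}

The inputs of a hidden layer change during training, so its updates do not come from a fixed list of vectors. We therefore take whole layers as blocks. Let the trained parameters be matrices of sizes $k_j\times d_j$, with $N=\sum_jk_jd_j$. If a matrix is applied once per example, then its mini-batch gradient has rank at most $b$. With weight sharing, $b$ should count all uses of the matrix in a batch.

We call a rule \emph{sign-normalized} if each update of each matrix has the form $\gamma\sgn(G)$, where $0\le\gamma\le1/2$ and $G$ has rank at most $b$. Here the sign is taken entrywise, with zero entries counted as positive. Both $\gamma$ and $G$ may be chosen adaptively.

\begin{theorem}\label{thm:deep}
Let a network of any architecture be trained by a sign-normalized rule on $m$ independent examples from any distribution. For every evaluation loss with values in $[0,1]$,
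\[
\big|\E[\text{population loss}-\text{training loss}]\big|\le\sqrt{\frac I{2m}}+\frac2m,
\]
where
\[
I=CL^7K\sum_j\sqrt{k_jd_j\big(b(k_j+d_j)+\log(2mT)\big)}.
\]
\end{theorem}

\begin{proof}
Warren's theorem \cite{Warren} states that $R$ real polynomials of degree at most two in $r\le R$ variables take at most $(8eR/r)^r$ sign patterns without zeros. Adding a small positive constant to $G$ realizes $\sgn(G)$ as such a pattern for a matrix of rank at most $b+1$. Factoring this matrix shows that at most $\exp(CLb(k_j+d_j))$ patterns occur. When $(b+1)(k_j+d_j)>k_jd_j$, this bound is trivial.

Round $\gamma$ down to a multiple of $\zeta=1/(NTm)$. Then (A2) holds with
\[
\Lambda_j\le CL\big(b(k_j+d_j)+\log(2mT)\big),
\]
and the sets $\cV_j$ do not depend on the data. Assumption (A3) holds with $\kappa_j=1$. Apply Theorem \ref{thm:main}, Lemma \ref{lem:XR} and \eqref{eq:coupling}.
\end{proof}

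For fixed $K$, $b$ and depth, a network of width $d$ has order $d^2$ weights. After polynomially many steps, its generalization gap nevertheless tends to zero as soon as $m\ge d^{3/2+\varepsilon}$. In particular, it cannot fit that many random labels.

For unnormalized SMGD with finite-precision activations and error signals, (A2) holds with $\Lambda_j=O(b(k_j+d_j)+\log T)$. Theorem \ref{thm:main} then gives the same bound on $I$ with an extra factor $\sqrt{\kappa_j}$ in each term. In this case (A3) remains a hypothesis on the hidden layers.

\section{Capacity estimates: sharpness}\label{sec:lower}

We show that SMGD attains the bound of Theorem \ref{thm:layer} on a single layer with $k$ outputs. Neuron $j$ has centered weights $\tilde w_{ji}=w_{ji}-(K-1)/2$ and predicts the label $l_{\mu j}$ by the sign of $\langle\tilde w_j,x_\mu\rangle$. We use the linear cost
\[
f(w)=-\frac1m\sum_{\mu,j}l_{\mu j}\langle\tilde w_j,x_\mu\rangle,
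\]
for which SMGD is a stochastic form of Hebb's rule, as in \cite{AF,KU}. The examples are split into $m/b$ batches, which are visited cyclically.

\begin{theorem}\label{thm:lower}
Let the input entries be independent, and either all standard Gaussian or all uniform signs. Let the labels $l_{\mu j}\in\{\pm1\}$ be independent of the inputs, and let $b$ divide $m$. There are $w^0$, $\eta$ and $T\le CKm^3d$, independent of the data, such that SMGD satisfies $\|G^t\|_\infty\le\eta/2$ at every step and fits all $km$ labels, with probability at least
\[
1-\frac1{md}-km\exp\Big(-c\min\Big\{\frac dm,\ \frac{K^2bd}{m^2}\Big\}\Big).
\]
\end{theorem}

\begin{proof}
Fix a neuron and put $\xi_{\mu i}=l_{\mu j}x_{\mu i}$. These variables have the same joint law as the input entries. For a small absolute constant $c_0$, put
\[
\lambda=c_0\min\big\{K^2\sqrt b/m,\ K/\sqrt m\big\},\qquad R=\lfloor K/2\rfloor-1.
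\]
Start each weight at $R$ and run $e_*=\lceil8m^2d\lambda\rceil$ epochs. Put $\gamma=\lambda/e_*$ and $\eta=1/(b\gamma)$. Then $v_i^t$ is $\gamma$ times the sum of $\xi_{\mu i}$ over the current batch.

Generate the increments as $\lfloor v_i^t+U_i^t\rfloor$ with independent uniform $U_i^t$. Except with probability $1/(md)$, all input entries have magnitude at most $md$. On this event $|v_i^t|\le1/2$ and the process is SMGD. We analyze it without conditioning on the event, so that its coordinates are independent.

Fix $\mu$ and $i$, and condition on $y=|\xi_{\mu i}|$. Let $w^+$ and $w^-$ be the final values of weight $i$ when $\xi_{\mu i}=y$ and $\xi_{\mu i}=-y$, with all other randomness shared. Rounding and clipping are monotone, so $w^+\ge w^-$. Moreover,
\begin{equation}\label{eq:signal}
\E[\xi_{\mu i}\tilde w_i^T]=\tfrac12\E[y(w^+-w^-)].
\end{equation}

Suppose that $1\le y\le2$, which has probability at least $1/4$. For a step $t$ whose batch contains $\mu$, let $\mathcal G_t$ be the following event. The two increments at time $t$ are $1$ and $0$, respectively, and in both runs all partial sums of the other increments lie in $[-R,R]$. If some $\mathcal G_t$ occurs, then neither run is ever clipped. Hence
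\[
w^+-w^-\ge\sum_t\mathbf 1_{\mathcal G_t}.
\]

Each of these partial sums is a drift plus a martingale of rounding errors. The martingale has variance at most $\sum_r\E|v_i^r|\le C\lambda m/\sqrt b$. The drift is bounded by $4\lambda\max_{m'\le m}|\sum_{\mu'\le m'}\xi_{\mu'i}|$, whose second moment is at most $C\lambda^2m$ by Doob's inequality. Since $R+1\ge K/3$, another application of Doob's inequality shows that the partial sums leave $[-R,R]$ with probability at most $Cc_0\le1/10$. This event does not involve $U_i^t$.

Let $\Sigma$ be the sum of $\xi_{\mu'i}$ over the other members of batch $t$. By symmetry and Chebyshev's inequality, $0\le\gamma\Sigma\le1/2$ with probability at least $2/5$. On this event, the increments at time $t$ are $1$ and $0$ whenever
\[
1-\gamma\Sigma-\gamma y\le U_i^t<1-\gamma\Sigma.
\]
Thus $\P[\mathcal G_t\mid y]\ge3\gamma/10$. There are $e_*$ such steps, so \eqref{eq:signal} is at least $c\lambda$.

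The margin $\sum_i\xi_{\mu i}\tilde w_i^T$ is a sum of $d$ independent variables, each with mean at least $c\lambda$ and sub-Gaussian norm at most $CK$. It is nonpositive with probability at most $\exp(-cd\lambda^2/K^2)$. A union bound over the $km$ labels completes the proof.
\end{proof}

Theorems \ref{thm:layer} and \ref{thm:lower}, together with the trivial bound $\KL\le N\log K$ for the uniform reference law, establish \eqref{eq:law} when $k$, $K$ and $T$ are polynomial in $d$. For $k=d$, $b=1$ and sign inputs, the rule above is sign-normalized. Hence the threshold $d^{3/2}$ given by Theorem \ref{thm:deep} is also sharp up to logarithmic factors.

For $b\le d$, storing $d/(\log d)^{O(1)}$ labels per neuron therefore requires, and is achieved with,
\[
q=\tfrac12\log_2(d/b)\pm O(\log\log d)
\]
bits per weight. Below this threshold, one additional bit has the same effect on \eqref{eq:law} as a fourfold increase in batch size. This is consistent with the experiments of \cite{AP}, where $d=784$ and $b=1$ give $\frac12\log_2(d/b)\approx4.8$. Our constants and data model do not, however, support a numerical prediction for those experiments.

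\section{Conclusion}

We determined the storage capacity of SMGD up to logarithmic factors as a function of the number of inputs, the precision and the batch size. The upper bound allows arbitrary feedback and depends only logarithmically on the training time. To exceed it, a method must leave the model of Section \ref{sec:smgd}, for example through sparse updates, updates of high rank such as those produced by a momentum buffer, or deterministic rounding.

Three questions remain open. The first is the correct power of the logarithm. The second is whether a dense two-layer network with a single output can attain our bound. The third is whether the hidden layers of standard deep networks satisfy (A3) under unnormalized SMGD.

\end{document}
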